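\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[numbers]{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cY}{\mathcal{Y}}

\title{Highest Conditional Density Sets in Polynomial Time:\\ Rational Models and the Value of a Second Response}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conformal highest conditional density sets are small and approximately conditionally valid once a good conditional density estimate is available. We study whether such an estimate can be computed. We treat every model whose density is a rational function of the response and of a fixed number of linear forms in the covariates. Our algorithm takes time polynomial in the number of covariates and in the logarithm of a condition number, for any covariate distribution. Given two responses at each training covariate, it attains the oracle volume and nominal conditional coverage, to any fixed accuracy, in every such model. Given one response, no polynomial-time method does the same unless continuous learning with errors has a subexponential algorithm. With one response our algorithm still meets any volume budget that a conditionally valid member of the model meets with slack, however badly the density is misspecified. Marginal coverage holds in all cases. Both positive results follow from one theorem on rational conditional moment inequalities.
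\end{abstract}

\section{Background}

Among all sets containing a response $Y$ with a given conditional probability at $X=x$, the smallest is an upper-level set of the conditional density. Sampson and Chan \cite{SC} conformalize an estimate of this set by shifting or rescaling its density cutoff (CHCDS). HPD-split \cite{ISS} adjusts its probability level instead. Marginal coverage is then automatic. The guarantees on size and conditional coverage assume that the fitted conditional distribution is accurate, as do those in \cite{GSSV}. Ohn \cite{Ohn} obtains minimax rates under H\"older smoothness, where the required sample size is exponential in the number of covariates. With many covariates one usually fits a parametric multi-modal model by EM or gradient descent, which have no global guarantee in general. This leaves a basic question. When the model is right, can its highest density sets be computed from data?

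The known algorithms concern particular models. Mixtures of linear regressions have been studied mostly under Gaussian covariates \cite{LL,CLS,DK,CVD}, and a recent preprint obtains a running time that is also polynomial in the number of components \cite{MLR}. Ghosh and Mazumdar \cite{GM} list non-Gaussian covariates and mixtures of experts as open directions for their agnostic analysis. For arbitrary covariates, the closest results we know treat one halfspace with Massart noise \cite{DGT,CKMY1} and one linear regression with a minority of outliers \cite{CKMY2}.

We answer the question for all rational models with a fixed number of linear indices. These include multivariate mixtures whose means, scales and weights all vary with $x$. No separation, identifiability or initial value is needed. The answer depends on how many responses are observed at each covariate value.
\begin{enumerate}
\item With two, the oracle sets of every rational model can be learned in polynomial time (Theorem~\ref{thm:two}).
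\item With one, this is impossible for a very simple rational model, under a standard cryptographic assumption (Theorem~\ref{thm:hard}).
\item With one, a prescribed volume can still be attained in polynomial time, and only the set has to be modelled (Theorem~\ref{thm:one}).
\end{enumerate}

Several ingredients come from earlier work. A guarantee that holds at every $x$ survives reweighting by functions of $x$; this is the principle behind \cite{DGT,CKMY1}. Reweighting pseudo-distributions by sums of squares appears in \cite{BKS}. Our weight is the Christoffel polynomial \cite{LPP}, and in one dimension its effect on a compactly supported measure was analysed in \cite{Simon}. Rational approximation has long been used in noiseless learning \cite{KOS}. Our update is a barrier step in the style of \cite{AHR}. Pairs of responses are used to measure conditional error in \cite{LBW,JTDM}. The lower bound uses periodic labels and monomial features, following \cite{SZB,DKMR,Tiegel}. The main new step is Lemma~\ref{lem:round}, which handles all bounded rational functions at a degree that does not depend on their scale.

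\section{Algorithm idea}\label{sec:alg}

Let $X\in\R^d$ have first coordinate $1$, and let $Y\in\cY\subseteq\R^p$. Write $P_x$ for the conditional law of $Y$, $|\cdot|$ for volume, $\TV$ for total variation distance, and
\[
v_\beta(x)=\inf\{|C|:P_x(C)\ge\beta\}
\]
for the oracle volume. The model depends on $x$ through $s$ indices $m=Wx$, where $W\in\R^{s\times d}$ is unknown. The indices range over a semialgebraic set $\cM\subseteq\R^s$, that is, a set defined by finitely many polynomial inequalities. A \emph{rational model of degree $r$} is a family of densities on $\cY$,
\[
f_m(y)=a(m,y)/b(m,y)\qquad(m\in\cM),
\]
where $a$ and $b$ are polynomials of degree at most $r$ that are positive on $\cM\times\cY$. We write $F_m$ for the law with density $f_m$.

To allow a volume budget, we let the permitted indices at $x$ be
\[
\cA(x)=\{m\in\cM:S(m)\le v(x)\},
\]
for a fixed semialgebraic function $S$ and a given function $v$. Without a budget, $\cA(x)=\cM$.

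For $B\ge2$, a \emph{$B$-cube} is a cube of half-width $1/B$ inside $[-B,B]^{s\times d}$. Our assumptions will hold on some unknown $B$-cube, so $\log B$ measures the precision needed to specify $W$. Let $\cA_B(x)$ be the compact set of $m$ with $\|m\|_\infty\le B\|x\|_1$ whose sup-norm distance from the complement of $\cA(x)$ is at least $1/(2B)$.

A \emph{gain of degree $r$} on a set $\cA$ is a ratio $g=a/b$ of polynomials in $m$ of degree at most $r$, with $b\ne0$ and $|a|\le|b|$ on $\cA$. Each training observation will supply a gain that scores the candidate values of $m$.

Maintaining a distribution over $W$ would be too expensive. We keep a linear functional $\Lambda$ on polynomials of degree at most $2L$ in its place. Call $\Lambda$ \emph{positive} if $\Lambda(u^2)>0$ for every nonzero $u$ of degree at most $L$. Sums of squares always use polynomials of degree at most $L$. Write $\|U\|_\Lambda\le G$ if $U=U_+-U_-$ for sums of squares with $\Lambda(U_++U_-)\le G$.

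A positive functional in $W$ induces a functional in $m$ by $\Lambda_x(U)=\Lambda\{U(Wx)\}$. This is again positive, because $W\mapsto Wx$ is onto. For a positive functional in $m$, let $e_1,\dots,e_{n_L}$ be an orthonormal basis of the polynomials of degree at most $L$, where $n_L=\binom{L+s}{s}$. The normalized Christoffel polynomial
\[
K=n_L^{-1}\sum_i e_i^2
\]
does not depend on the choice of basis. Below, $\nu(g)$ means $\int g\,d\nu$.

\begin{lemma}\label{lem:round}
Let $0<\delta\le1/2$ and $L\ge sr/\delta$. Let $\Lambda$ be a positive functional in $m$, and let $\cA\subset\R^s$ be compact and nonempty. There is an empirical distribution $\nu$ of $n_0=n_0(s,r,\delta)$ points of $\cA$ such that every gain $g$ of degree $r$ on $\cA$ has a polynomial $U_g$ with
\begin{equation}\label{eq:round}
U_g\ge gK\ \text{ on }\cA,\qquad \Lambda(U_g)\le\nu(g)+4\delta,\qquad \|U_g\|_\Lambda\le7/\delta .
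\end{equation}
\end{lemma}

A gain can have arbitrarily narrow peaks, so it cannot itself be approximated by polynomials of bounded degree. However, the multiples of its denominator make up all but a fraction $\delta$ of the $n_L$ dimensions. Thus $K$ is nearly divisible by every denominator, and $gK$ is nearly a polynomial.

Let $\phi$ be the vector of Legendre product polynomials in $W$ of degree at most $L$, orthonormal under the uniform law on $[-B,B]^{s\times d}$. For a functional $\Gamma$ put $\Sigma(\Gamma)=\Gamma(\phi\phi^\intercal)$. The current state $\Lambda_t$, with $\Sigma_t=\Sigma(\Lambda_t)$, defines the inner product
\[
\langle\Gamma,\Gamma'\rangle_t=\tr\{\Sigma_t^{-1}\Sigma(\Gamma)\Sigma_t^{-1}\Sigma(\Gamma')\}.
\]
Algorithm~\ref{alg} has two inputs that depend on the application. The \emph{gain rule} is a possibly randomized map from $x$, a distribution $\nu$ and the responses at $x$ to a gain on $\cA(x)$. The \emph{score} $\rho(m,y)\ge0$ is typically a density divided by its cutoff.

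\begin{algorithm}[ht]
\caption{Moment fitting followed by a conformal adjustment}\label{alg}
\textbf{Input:} level $\alpha$, training fold of size $T$, calibration fold of size $n_{cal}$, test point $x$, gain rule of degree $r$, score $\rho$, accuracy $\delta$, bound $B$\\
\textbf{Procedure:}
\begin{algorithmic}[1]
\State Set $L=\lceil sr/\delta\rceil$, and let $\Lambda_1$ be expectation under the uniform law on $[-B,B]^{s\times d}$
\For{$t=1,\dots,T$}
\State Define $\nu_{t,x'}$, for any $x'$, by Lemma~\ref{lem:round} applied to $(\Lambda_t)_{x'}$ and $\cA_B(x')$
\State Obtain $g_t$ from $X_t$, $\nu_{t,X_t}$ and the responses, and put $U_t(W)=U_{g_t}(WX_t)$
\State Solve the linear equations $\langle\Gamma_t,\Gamma\rangle_t=\Gamma(U_t)$, for all $\Gamma$
\State Set $\Lambda_{t+1}=\Lambda_t+h\Gamma_t$, where $h=\delta/(14T^{1/2})$
\EndFor
\State For each calibration or test covariate $x'$, independently draw $t$ uniformly from $\{1,\dots,T\}$ and then $\hat m(x')\sim\nu_{t,x'}$
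\State Compute the calibration scores $V_i=\min[1,\rho\{\hat m(X_i),Y_i\}]$
\State Let $\hat q$ be their $\lfloor\alpha(n_{cal}+1)\rfloor$th smallest value, or $0$ if that index is $0$
\end{algorithmic}
\textbf{Output:} $\hat C(x)=[y\in\cY:\rho\{\hat m(x),y\}\ge\hat q\,]$
\end{algorithm}

If $\cA_B(x')$ is empty, we use a fixed point of $\cM$ and make no update. The last steps are the multiplicative adjustment of \cite{SC}, capped at one, so $\hat q=1$ means that no adjustment is made. The fitted index $\hat m(x)$ need not be linear in $x$.

We count arithmetic operations, comparisons and extractions of real roots of polynomials of bounded degree. Constants may depend on the model and the accuracy, but not on $d$, $B$ or the distribution. Finding $\nu$ and $U_g$ takes a bounded number of operations (Section~\ref{sec:lemma}). Each round, and each evaluation of $\hat m$, therefore costs $(sd+1)^{O(L)}$ operations up to such a constant.

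\section{Theoretical Properties}\label{sec:theory}

We begin with the usual conformal guarantee. Proofs are in the Supplementary Material.

\begin{theorem}\label{thm:valid}
If the calibration and test observations are exchangeable given the training fold, then $\pr\{Y\in\hat C(X)\}\ge1-\alpha$ for the test observation $(X,Y)$.
\end{theorem}

From now on, observations are independent and identically distributed. The next theorem is the general result from which both positive results follow.

\begin{assumption}\label{as:gain}
There is a $B$-cube such that, for almost every $x$, all $W$ in the cube satisfy $Wx\in\cA(x)$ and $E\{g(Wx)\mid X=x\}\ge0$. Here $g$ is the output of the gain rule, for any input distribution $\nu$.
\end{assumption}

\begin{theorem}\label{thm:main}
Let $0<\delta\le1/2$ and suppose Assumption~\ref{as:gain} holds. Let $\cF_t$ be the history of the first $t$ rounds. There is a constant $C=C(s,r,\delta)$ such that, if
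\begin{equation}\label{eq:T}
T\ge C\,d^{2L}\log^2B ,
\end{equation}
then with probability at least $1-2\delta$,
\[
\frac1T\sum_{t=1}^TE\{\nu_{t,X_t}(g_t)\mid\cF_{t-1}\}\ge-6\delta .
\]
\end{theorem}

The left side is the expected gain of $\hat m(X)$ on a new observation, given the training. For example, take any loss $\ell(m,y)\in[0,1]$ that is rational in $m$, and let $g=\gamma-\ell$ with $\gamma\in[0,1]$. If a cube of parameters has conditional risk at most $\gamma$ at every $x$, then the algorithm has risk at most $\gamma+6\delta$. The loss need not be convex.

\subsection{Two responses}

\begin{assumption}\label{as:model}
There is a $B$-cube such that, for almost every $x$, all $W$ in the cube satisfy $Wx\in\cM$ and $\TV(P_x,F_{Wx})\le\eta$.
\end{assumption}

This is correct specification up to a uniform error $\eta$. Suppose, for instance, that the model is exact at $W^*$, that $\|W^*\|_\infty,\|X\|_1\le B_0$, and that $m\mapsto F_m$ is defined and $B_0$-Lipschitz within distance $1/B_0$ of $W^*X$. Then the assumption holds with $B=2B_0^2/\eta$. Only $\log B$ enters the cost.

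For the next theorem the score is $\rho(m,y)=f_m(y)/c_m$. The cutoff $c_m$ is chosen so that $\{f_m\ge c_m\}$ has $F_m$-probability $1-\alpha+\epsilon$. Such a cutoff exists unless $f_m$ is constant, in which case $\rho(m,\cdot)$ is the indicator of any set with that probability.

\begin{theorem}\label{thm:two}
Fix any rational model of degree $r$ and any $0<\epsilon<\alpha/2$. Let $\eta=\delta=c_p\,\epsilon^{2p+4}r^{-p}$, where $c_p>0$ depends only on $p$. Suppose that Assumption~\ref{as:model} holds and that each training covariate comes with two conditionally independent responses. Run Algorithm~\ref{alg} with the gain rule \eqref{eq:pairgain}, with $T$ as in \eqref{eq:T} and $n_{cal}\ge8\epsilon^{-2}\log(2/\epsilon)$. Then
\[
E\,\TV(P_X,F_{\hat m(X)})\le\epsilon^2/4 .
\]
With probability at least $1-2\epsilon$ over the data, the randomization and the test covariate,
\[
\hat q=1,\qquad 1-\alpha\le P_X\{\hat C(X)\}\le1-\alpha+2\epsilon,\qquad |\hat C(X)|\le v_{1-\alpha+2\epsilon}(X).
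\]
\end{theorem}

The gain rule uses a bounded number of draws from a model density in each round, and no integration. Each prediction needs one cutoff, as in CHCDS. Counting each draw and each cutoff as one operation, the total cost at the smallest permitted sample sizes is $d^{O(1)}\log^2B$ for a fixed model and accuracy.

\subsection{One response}

The second response is not needed statistically, since one could select from a net of $\exp\{O(sd\log B)\}$ parameters. It is needed computationally. Consider the model
\begin{equation}\label{eq:hardmodel}
f_m(y)=1+(m_1/m_2)(2y-1),\qquad y\in[0,1],\quad |m_1|<m_2 .
\end{equation}
This is a mixture of two known densities, with a weight that is a ratio of linear forms.

In the continuous learning with errors problem (CLWE) of dimension $D$, one observes independent pairs $(\xi,z)$ with $\xi\sim N(0,I_D)$. The task is to decide whether $z$ is uniform on $[0,1)$ and independent of $\xi$, or whether
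\[
z=D^{1/2}w^\intercal\xi+e \pmod 1
\]
for a hidden unit vector $w$ and independent noise $e\sim N(0,D^{-2})$. Worst-case lattice problems have a quantum reduction to this problem \cite{BRST}, and the known algorithms take time exponential in $D$.

\begin{theorem}\label{thm:hard}
Fix $\alpha\in(0,1)$ and any $\eta>0$, and let $\epsilon=\alpha(1-\alpha)/400$. Consider a method that receives one response per covariate, runs in time polynomial in $d$ and $B$, and returns finite unions of intervals. Suppose that, whenever Assumption~\ref{as:model} holds for model \eqref{eq:hardmodel},
\[
\pr\{Y\in\hat C(X)\}\ge1-\alpha,\qquad \pr\{|\hat C(X)|\le v_{1-\alpha+2\epsilon}(X)\}\ge1-2\epsilon .
\]
Then CLWE can be solved in time $\exp\{O(D^{1/2}\log^2D)\}$.
\end{theorem}

With one response, then, we cannot in general match the unknown oracle volume at each $x$. We can match a prescribed volume. Let $\rho(m,y)\ge0$ be any score that is a ratio of polynomials in $m$ of degree at most $r_0$, with positive denominator on $\cM\times\cY$. Put
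\[
C_\lambda(m)=\{y\in\cY:\rho(m,y)\ge\lambda\},
\]
and let $S(m)$ be a semialgebraic upper bound on $|C_1(m)|$.

\begin{assumption}\label{as:set}
There is a $B$-cube such that, for almost every $x$, all $W$ in the cube satisfy $Wx\in\cM$, $S(Wx)\le v(x)$ and $P_x\{C_{1+\epsilon}(Wx)\}\ge1-\alpha+\epsilon$.
\end{assumption}

This assumption says nothing about how $P_x$ is spread inside or outside the set. The law need not have a density or any moments.

\begin{theorem}\label{thm:one}
Let $0<\epsilon<\alpha/2$ and suppose Assumption~\ref{as:set} holds. Run Algorithm~\ref{alg} on single responses, with $\delta=\epsilon/16$ and the gain rule \eqref{eq:setgain}, so that $L=O\{sr_0\epsilon^{-2}\log(1/\epsilon)\}$. Take $T$ as in \eqref{eq:T} and $n_{cal}\ge8\epsilon^{-2}\log(2/\epsilon)$. With probability at least $1-\epsilon$,
\[
\hat q=1\qquad\text{and}\qquad|\hat C(X)|\le v(X).
\]
If in addition $P_x$ has a density and $v(x)\le(1+\zeta)v_{1-\alpha+\epsilon}(x)$ for almost every $x$, where $\zeta\ge0$, then
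\[
E\big|P_X\{\hat C(X)\}-(1-\alpha)\big|\le4\epsilon+2\zeta .
\]
\end{theorem}

It may help to see why the assumptions are imposed at every $x$. Lemma~\ref{lem:round} multiplies the gain of a parameter $W$ by $K(Wx)$, an unknown weight that can vary enormously with $x$. Such a weight can change the sign of an average over $x$. It cannot change the sign of a conditional mean. In Theorem~\ref{thm:one} the required sign comes from conditional coverage. In Theorem~\ref{thm:two} the second response gives an unbiased estimate of a lower bound on the advantage of the true parameter at the same $x$, and we subtract that estimate from the gain.

\section{Examples}

\emph{Mixtures of experts.} For an integer $l>p/2$ and a normalizing constant $c$, let
\[
f_m(y)=\sum_{j=1}^k\frac{\pi_j}{\pi_1+\dots+\pi_k}\,\frac{c\,\det A_j}{\{1+\|A_j(y-\mu_j)\|^2\}^{l}},\qquad \pi_j>0,\quad\det A_j>0,
\]
with all of $\pi_j$, $\mu_j$ and $A_j$ linear in $x$. This mixture of multivariate $t$ laws is rational, so Theorem~\ref{thm:two} applies. Components may cross, merge, become extremely narrow or nearly disappear, and the cost is affected only through $\log B$.

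Gaussian components are covered too. Replace $e^{-u}$ in the Gaussian density by $1/\sum_{i\le l}u^i/i!$ and renormalize. For $u\le l/4$ the relative error is controlled by a Poisson tail, and for $u>l/4$ it suffices to keep the term $i=\lfloor l/8\rfloor$. Hence the error in total variation is exponentially small in $l$. The tolerance $\eta$ is only polynomially small in $l$, so some fixed $l$ works.

\emph{Unions of ellipsoids.} Let $Q_j=\|A_j(y-\mu_j)\|^2$ and $\rho=2\sum_{j\le k}\{2/(1+Q_j)\}^l$. Then
\[
\bigcup_j\{Q_j\le1\}\subseteq C_2(m)\subseteq C_1(m)\subseteq\bigcup_j\{Q_j\le2(2k)^{1/l}-1\}.
\]
Take $S$ to be the total volume of the ellipsoids on the right. For large fixed $l$, Theorem~\ref{thm:one} meets, within a factor close to one, any budget on the total volume of $k$ conditionally valid ellipsoids. Their individual probabilities may depend on $x$ in any way. The centres may also be rational functions of the indices. This includes rational regression with independent multi-modal errors. There the oracle volume is constant, so the budget is a single number and the second part of the theorem gives conditional coverage.

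\section{Discussion}

For rational models, the accurate fit assumed by conformal highest density methods can be computed in polynomial time from paired responses. From single responses it cannot in general, if CLWE is hard. Pairs are available in replicated experiments and whenever the response comes from a simulator.

These are results about tractability. The exponents and constants are large, we have not analysed finite precision, and we make no claim about practical speed. The hard distributions in Theorem~\ref{thm:hard} have a misspecification that tends to zero uniformly in $x$ but is not exactly zero. That theorem also leaves room for particular rational models to be learnable from single responses.

Softmax weights with unbounded coefficients are not rational and are not covered. Three such experts, two of them identical, can encode an intersection of two halfspaces, with a nearly deterministic label for which replication does not help. An extension to that case would therefore have to address a long-standing problem in distribution-free learning \cite{KOS}.

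\newpage
\begin{center}\textbf{\Large Supplementary Material}\end{center}
\setcounter{section}{0}\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}

Section~\ref{sec:aux} contains two auxiliary lemmas. Section~\ref{sec:proofs} proves the results of the main text in the order in which they were stated.

\section{Auxiliary Lemmas}\label{sec:aux}

\begin{lemma}\label{lem:cal}
Let $0<\epsilon<\alpha/2$ and $n_{cal}\ge8\epsilon^{-2}\log(2/\epsilon)$. Suppose that, given the training, $\rho\{\hat m(X),Y\}\ge1$ with probability at least $1-\alpha+\epsilon/2$. Then, given the training, $\hat q=1$ with probability at least $1-\epsilon/2$.
\end{lemma}

\begin{proof}
Since $n_{cal}\ge4/\epsilon$, we have $\lfloor\alpha(n_{cal}+1)\rfloor\ge(\alpha-\epsilon/4)n_{cal}>0$. If $\hat q<1$, at least this many scores are below one. The scores are independent, and each is below one with probability at most $\alpha-\epsilon/2$. Hoeffding's inequality gives the bound $\exp(-n_{cal}\epsilon^2/8)\le\epsilon/2$.
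\end{proof}

The next lemma uses two published facts, with a constant $C_p\ge1$ depending only on $p$.
\begin{enumerate}
\item[(a)] For any $n$ points in $\R^p$ and any integer $J\ge1$, there is a nonzero polynomial of degree at most $J$ such that the complement of its zero set has at most $C_pJ^p$ connected components, each containing at most $C_pnJ^{-p}$ of the points \cite{GK}.
\item[(b)] If $J\ge2r$, the zero set of any nonzero polynomial of degree at most $2r$ meets at most $C_prJ^{p-1}$ of these components \cite{BB}.
\end{enumerate}

\begin{lemma}\label{lem:part}
Fix a rational model of degree $r$ and $0<\epsilon_1<1$. From a bounded number of draws from $F_{m'}$, one can compute in a bounded number of operations a partition of $\R^p$ into at most $M=C'_p(r/\epsilon_1)^p$ cells $A$ with the following property. With probability at least $1-\epsilon_1/4$,
\begin{equation}\label{eq:part}
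\TV(F_{m'},F_m)\le\sum_A\{F_{m'}(A)-F_m(A)\}_++\epsilon_1/4\qquad\text{for all }m\in\cM .
\end{equation}
\end{lemma}

\begin{proof}
Apply (a) to $n$ draws, with $J=\lceil8C_p^2r/\epsilon_1\rceil$. The cells are the components and the zero set, which has volume zero. The components that can arise are semialgebraic sets of bounded complexity, so they form a VC class. For a large enough $n=n(p,r,\epsilon_1)$, every component therefore has $F_{m'}$-probability at most $2C_pJ^{-p}$, except on an event of probability $\epsilon_1/4$.

On $\cY$, the difference $f_{m'}-f_m$ has the sign of a polynomial in $y$ of degree at most $2r$. If this polynomial is zero there is nothing to prove. Otherwise, by (b), the components meeting its zero set have total $F_{m'}$-probability at most $2C_p^2r/J\le\epsilon_1/4$. On every other component the sign is constant. Integrating $(f_{m'}-f_m)_+$ gives \eqref{eq:part}.

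Choosing the partition, and deciding whether two points share a cell, are semialgebraic problems in a bounded number of variables. Their cost is bounded, as explained at the end of Section~\ref{sec:lemma}.
\end{proof}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:round}}\label{sec:lemma}

\begin{proof}
Let $g=a/b$ be a gain. The polynomials $bu$ with $\deg u\le L-r$ form a subspace of dimension $n_{L-r}$. Choose a $\Lambda$-orthonormal basis $(bu_i)$ of this subspace and extend it to all polynomials of degree at most $L$. Then
\[
K=b^2K_b+R_b,\qquad K_b=n_L^{-1}\sum_iu_i^2,
\]
where $R_b$ is a sum of squares. The increments of $n_j$ are nondecreasing in $j$, so
\[
\Lambda(R_b)=\frac{n_L-n_{L-r}}{n_L}\le r\,\frac{n_L-n_{L-1}}{n_L}=\frac{rs}{L+s}\le\delta .
\]
Also $\Lambda(b^2K_b)\le\Lambda(K)=1$. On $\cA$ we have $gK=abK_b+gR_b$, and hence
\begin{equation}\label{eq:sand}
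abK_b-R_b\le gK\le abK_b+R_b .
\end{equation}

Call a polynomial $U$ a \emph{refutation} if $U\ge0$ on $\cA$, $\Lambda(U)\le-\delta$ and $\|U\|_\Lambda\le3$. If one exists, put $U_g=K+2U/\delta$ for every $g$. Then $U_g\ge gK$ on $\cA$, $\Lambda(U_g)\le-1$ and $\|U_g\|_\Lambda\le7/\delta$, so \eqref{eq:round} holds for any $\nu$. Assume from now on that there is no refutation.

First, $\Lambda(a^2K_b)\le2$ for every gain. Otherwise $(b^2-a^2)K_b/\Lambda(a^2K_b)$ would be a refutation. From $4ab=(a+b)^2-(a-b)^2$ it follows that $\|abK_b\|_\Lambda\le3/2$. Define
\[
U_g=abK_b+R_b .
\]
The first and third requirements of \eqref{eq:round} now hold.

Next, take finitely many gains $g_i=a_i/b_i$ and weights $\lambda_i\ge0$ summing to one. Let $\theta=\max_{\cA}\sum_i\lambda_ig_i\in[-1,1]$ and
\[
U=\theta K-\sum_i\lambda_i(a_ib_iK_{b_i}-R_{b_i}).
\]
By \eqref{eq:sand}, $U\ge0$ on $\cA$. Moreover $\|U\|_\Lambda\le1+3/2+\delta\le3$. Since $U$ is not a refutation,
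\[
-\delta<\Lambda(U)\le\theta-\sum_i\lambda_i\Lambda(U_{g_i})+2\delta .
\]
Thus $\max_{m\in\cA}\sum_i\lambda_i\{g_i(m)-\Lambda(U_{g_i})\}\ge-3\delta$ for all weights. By the minimax theorem, some probability measure $\nu'$ on $\cA$ satisfies $\nu'(g_i)\ge\Lambda(U_{g_i})-3\delta$ for every $i$. Gains are continuous on $\cA$, and the probability measures on $\cA$ form a weakly compact set. Hence a single $\nu'$ satisfies this inequality for all gains.

Finally, the subgraph of a gain is $\{(m,u)\in\cA\times\R:ab-ub^2>0\}$. The functions $ab-ub^2$ lie in a vector space whose dimension depends only on $s$ and $r$. The gains are therefore a uniformly bounded VC-subgraph class. For such a class, the expected uniform error of the empirical distribution of $n_0$ draws is at most $C(s,r)n_0^{-1/2}$ \cite[Sections 2.6 and 2.14]{VW}. So, for a bounded $n_0$, some empirical distribution $\nu$ has $|\nu(g)-\nu'(g)|\le\delta$ for all $g$. This gives the second requirement.
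\end{proof}

For $\cA=\cA_B(x)$, the conclusion of the lemma is a first-order statement over the reals in a bounded number of variables. These are the values of $\Lambda$ on monomials in $m$, the numbers $B$, $\|x\|_1$ and $v(x)$, the $n_0$ points, the coefficients of $a$ and $b$, and two Gram matrices representing $U_g$. By quantifier elimination and semialgebraic choice \cite[Chapters 2 and 6]{vdD}, both $\nu$ and $U_g$ can be taken to be fixed semialgebraic functions of their inputs. Such functions are measurable, and each evaluation takes a bounded number of operations.

\subsection{Proof of Theorem~\ref{thm:valid}}

\begin{proof}
This is the standard split conformal argument \cite{VGS}. Given the training, the calibration scores and the test score $V$ are exchangeable. Let $j=\lfloor\alpha(n_{cal}+1)\rfloor$. Since $\hat q\le1$, we have $Y\notin\hat C(X)$ exactly when $V<\hat q$. In that case at most $j$ of the $n_{cal}+1$ scores are less than or equal to $V$. At most $j$ scores have this property, so the event has probability at most $j/(n_{cal}+1)\le\alpha$.
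\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Let $N\le(sd+1)^L$ be the length of $\phi$, and let $\|\cdot\|_t$ be the norm of $\langle\cdot,\cdot\rangle_t$. This is a norm because $\Sigma(\Gamma)$ determines $\Gamma$.

\emph{The updates are small.} For every $\Gamma$ we have $-\|\Gamma\|_t\Sigma_t\preceq\Sigma(\Gamma)\preceq\|\Gamma\|_t\Sigma_t$. Hence $|\Gamma(U)|\le\|\Gamma\|_t\Lambda_t(U)$ for each sum of squares $U$. By \eqref{eq:round},
\[
\|\Gamma_t\|_t^2=\Gamma_t(U_t)\le(7/\delta)\|\Gamma_t\|_t .
\]
The matrix $H_t=h\Sigma_t^{-1/2}\Sigma(\Gamma_t)\Sigma_t^{-1/2}$ therefore has operator norm at most $1/(2T^{1/2})$. In particular $\Sigma_{t+1}=\Sigma_t^{1/2}(I+H_t)\Sigma_t^{1/2}$ is positive definite, so the algorithm is well defined. We have $\Sigma_1=I$ and $\tr H_t=h\langle\Gamma_t,\Lambda_t\rangle_t=h\Lambda_t(U_t)$. Since $\log\det(I+H_t)\le\tr H_t$,
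\begin{equation}\label{eq:up}
\log\det\Sigma_{T+1}\le h\sum_{t=1}^T\Lambda_t(U_t).
\end{equation}

\emph{A comparison measure.} Let $\mu$ be uniform on the cube of half-width $1/(2B)$ concentric with the cube of Assumption~\ref{as:gain}. Varying the first column of $W$ shows that, for almost every $x$, we have $Wx\in\cA_B(x)$ on the support of $\mu$. The Christoffel polynomial $K_t$ of round $t$ is nonnegative and is determined by $\cF_{t-1}$ and $X_t$. Therefore
\begin{equation}\label{eq:drift}
E\{\mu(U_t)\mid\cF_{t-1},X_t\}\ge\int K_t(WX_t)\,E\{g_t(WX_t)\mid\cF_{t-1},X_t\}\,d\mu(W)\ge0 .
\end{equation}

The normalized Legendre polynomial of degree $j$ has square at most $2j+1\le3^j$ on its interval, so $\tr\Sigma(\mu)\le3^LN$. The measure $\mu$ is the image of the initial uniform law under a translation and a scaling by $1/(2B^2)$. This substitution acts triangularly on monomials ordered by degree, with diagonal entries at least $(2B^2)^{-L}$. Hence
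\[
\log\det\Sigma(\mu)\ge-2NL\log(2B^2).
\]

\emph{The determinant cannot become too small.} Put $Z_t=\tr\{\Sigma_t^{-1}\Sigma(\mu)\}$. Because
\[
(I+H_t)^{-1}\preceq I-H_t+2H_t^2\preceq\{1+1/(2T)\}I-H_t,
\]
we obtain
\[
Z_{t+1}\le\{1+1/(2T)\}Z_t-h\langle\Gamma_t,\mu\rangle_t=\{1+1/(2T)\}Z_t-h\mu(U_t).
\]
All terms here and in \eqref{eq:drift} are integrable, since $Z_t\le2^tZ_1$ and $\mu(U)\le Z_t\Lambda_t(U)$ for sums of squares. By \eqref{eq:drift}, $E Z_{T+1}\le2Z_1\le2\cdot3^LN$. With probability at least $1-\delta$, then, $Z_{T+1}/N\le2\cdot3^L/\delta$.

The arithmetic--geometric mean inequality gives
\[
\log\det\Sigma(\mu)-\log\det\Sigma_{T+1}\le N\log(Z_{T+1}/N).
\]
Combining this with \eqref{eq:up}, on the same event,
\[
\frac1T\sum_t\Lambda_t(U_t)\ge-\frac{14N}{\delta T^{1/2}}\big\{2L\log(2B^2)+\log(2\cdot3^L/\delta)\big\}\ge-\delta
\]
when the constant in \eqref{eq:T} is large enough.

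By \eqref{eq:round}, it follows that $T^{-1}\sum_t\nu_{t,X_t}(g_t)\ge-5\delta$. The summands lie in $[-1,1]$. By the Azuma--Hoeffding inequality, replacing them with their conditional expectations lowers the average by more than $\delta$ with probability at most $\exp(-T\delta^2/2)\le\delta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:two}}

\begin{proof}
Let $\epsilon_1=\epsilon^2/4$ and take $M$ from Lemma~\ref{lem:part}. Choose $c_p$ so that $\eta=\delta\le\epsilon_1^2/(1024M)$.

\emph{The gain rule.} Given $x$, $\nu$ and responses $Y,Y'$, draw $m'\sim\nu$. Construct the partition of Lemma~\ref{lem:part} for $F_{m'}$, and make two further draws $\tilde Y,\tilde Y'\sim F_{m'}$. Let $I(y,y')$ indicate that $y$ and $y'$ share a cell, and set
\[
\hat\kappa=I(Y,Y')+I(\tilde Y,\tilde Y')-I(Y,\tilde Y')-I(\tilde Y,Y').
\]
Given $x$, $m'$ and the partition, the mean of $\hat\kappa$ is
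\begin{equation}\label{eq:kappa}
\kappa=\sum_A\{P_x(A)-F_{m'}(A)\}^2\le2\,\TV(P_x,F_{m'})^2 .
\end{equation}
The inequality holds because the positive differences sum to at most $\TV(P_x,F_{m'})$, and so do the absolute values of the negative ones. Define
\begin{equation}\label{eq:pairgain}
g(m)=\frac14\Big\{\Delta(m,m',Y)-\frac{\hat\kappa}{2}+4\eta\Big\},\qquad
\Delta(m,m',y)=\frac{f_m(y)-f_{m'}(y)}{f_m(y)+f_{m'}(y)} .
\end{equation}
This is a gain of degree $r$ on $\cM$. Bounded antisymmetric substitutes for the log likelihood ratio, such as $\Delta$, are familiar from $\rho$-estimation \cite{BBS}.

\emph{Assumption~\ref{as:gain} holds.} By the Cauchy--Schwarz inequality,
\[
\int\Delta\,dF_m=\frac12\int\frac{(f_m-f_{m'})^2}{f_m+f_{m'}}\ge\TV(F_m,F_{m'})^2 .
\]
Let $m=Wx$ with $W$ in the cube, so that $\TV(P_x,F_m)\le\eta$. Replacing $F_m$ by $P_x$ changes each of the two outer expressions by at most $2\eta$. Thus
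\[
\int\Delta\,dP_x\ge\TV(P_x,F_{m'})^2-4\eta .
\]
Together with \eqref{eq:kappa}, this gives $E\{g(Wx)\mid X=x\}\ge0$.

\emph{The density bound.} By antisymmetry, $\iint\Delta(m,m',y)\,d\nu(m)\,d\nu(m')=0$ for every $y$. The mean of $\nu(g)$ is therefore $\eta-E\kappa/8$.

Now let $\kappa$ refer to a new covariate $X$, to $m'=\hat m(X)$ and to a newly drawn partition. Theorem~\ref{thm:main} shows that, with probability at least $1-2\delta$,
\[
E(\kappa\mid\text{training})\le8\eta+48\delta=56\eta .
\]
Let $\tau=\TV(P_X,F_{\hat m(X)})$. When \eqref{eq:part} holds, we apply it to $m=WX$, use Assumption~\ref{as:model} twice, and obtain $\tau\le(M\kappa)^{1/2}+\epsilon_1/4+2\eta$. Since $\tau\le1$ on the exceptional events, Jensen's inequality gives
\[
E\tau\le(56M\eta)^{1/2}+\epsilon_1/4+2\eta+\epsilon_1/4+2\delta\le\epsilon_1 .
\]

\emph{The prediction set.} By Markov's inequality, $E(\tau\mid\text{training})\le\epsilon/2$ with probability at least $1-\epsilon/2$. On that event the hypothesis of Lemma~\ref{lem:cal} holds. Hence $\pr(\hat q\ne1)\le\epsilon$. Also $\pr(\tau>\epsilon)\le\epsilon/4$.

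Suppose that $\hat q=1$ and $\tau\le\epsilon$. Then $\hat C(X)$ is a smallest set with $F_{\hat m(X)}$-probability $1-\alpha+\epsilon$, and its $P_X$-probability is within $\epsilon$ of that number. Every set with $P_X$-probability at least $1-\alpha+2\epsilon$ has $F_{\hat m(X)}$-probability at least $1-\alpha+\epsilon$. Its volume is therefore at least $|\hat C(X)|$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:hard}}

\begin{proof}
Let $n$ be the smallest even integer exceeding $D^{1/2}\log D$, and take $D$ large enough that $n\le D$. Given a CLWE sample $(\xi,z)$, put $u=D^{1/2}\xi/\|\xi\|$. Let $X$ list the monomials in $u$ of degree at most $n$, so that $d\le(D+1)^n$. Draw $Y$ from the density
\[
1+\tfrac12\cos(2\pi z)(2y-1),\qquad y\in[0,1].
\]
If $z$ is uniform and independent of $\xi$, then $Y$ is uniform and independent of $X$.

\emph{The conditional law under the alternative.} Let $t=w^\intercal u$. Then $z=\|\xi\|t+e$ modulo one, and $\|\xi\|$ is independent of $u$. So $Y$ has conditional density $1+\theta(t)(2y-1)$, where
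\[
\theta(t)=\tfrac12e^{-2\pi^2/D^2}E\cos(2\pi t\|\xi\|).
\]
By Stirling's formula and Scheff\'e's lemma, $\|\xi\|-D^{1/2}$ converges in total variation to $N(0,1/2)$. Thus $2\theta(t)=\chi(t)+o(1)$ uniformly in $t$, where, with $G\sim N(D^{1/2},1/2)$,
\[
\chi(t)=E\cos(2\pi tG)=e^{-\pi^2t^2}\cos(2\pi D^{1/2}t).
\]

\emph{Assumption~\ref{as:model} holds.} For $j\le n$ we have $|\chi^{(j)}|\le(2\pi)^jE|G|^j\le(4\pi D^{1/2})^j$. Let $\chi_n$ be the Taylor polynomial of $\chi$ at zero of degree $n-1$. Using $n!\ge(n/e)^n$,
\[
|\chi(t)-\chi_n(t)|\le R(t):=(35D^{1/2}t/n)^n\qquad(t\in\R).
\]
Set $m_1=\chi_n(t)/2$ and $m_2=1+DR(t)$. Both are linear in $X$, and
\[
\Big|\frac{2m_1}{m_2}-\chi\Big|\le\frac{R}{1+DR}+|\chi|\,\frac{DR}{1+DR}.
\]
The first term is at most $1/D$. Let $t_0=n/(70D^{1/2})$, which tends to infinity. The second term is at most $D2^{-n}$ for $|t|\le t_0$, and at most $\exp(-\pi^2t_0^2)$ otherwise. Hence $m_1/m_2=\theta(t)+o(1)$ uniformly in $t$.

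The coefficients of $m_1$ and $m_2$, and the norm $\|X\|_1$, are at most $D^{O(n)}$. Also $m_2\ge1$ and $|\theta|\le1/2$. For a suitable $B=D^{O(n)}$, changing the coefficients by at most $1/B$ therefore keeps $m$ in $\cM$ and changes $m_1/m_2$ by $o(1)$. So Assumption~\ref{as:model} holds for all large $D$.

\emph{The test.} Let $\beta=1-\alpha+2\epsilon$. The oracle length $l=v_\beta(X)$ solves $l+|\theta|\,l(1-l)=\beta$. As $\beta/2\le l\le\beta$ and $1-\beta\ge\alpha/2$,
\[
l\le\beta-|\theta|\,\alpha(1-\alpha)/4 .
\]
The law of $t$ converges in total variation to $N(0,1)$, and $|\cos|$ has mean $2/\pi$ over a period. It follows that $E|\theta(t)|\to\pi^{-1}(1+2\pi^2)^{-1/2}>1/15$.

Run the method on transformed samples. On one further transformed sample, compute
\[
1\{Y\in\hat C(X)\}-|\hat C(X)\cap[0,1]| .
\]
This statistic lies in $[-1,1]$ and has mean zero when $z$ is uniform. Under the alternative, for large $D$ and every $w$, its mean is at least
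\[
1-\alpha-E\,l-2\epsilon\ge\alpha(1-\alpha)/60-4\epsilon=\alpha(1-\alpha)/150 .
\]
A bounded number of independent repetitions distinguishes the two cases. The running time is polynomial in $d$ and $B$, and so is $\exp\{O(n\log D)\}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:one}}

\begin{proof}
Let $\lambda=(1+\epsilon)^{1/2}$, let $j$ be the smallest integer with $\lambda^{-j}\le\delta$, and put $\psi(u)=u^j/(u^j+\lambda^j)$ for $u\ge0$. Then $\psi\le\delta$ on $[0,1]$ and $\psi\ge1-\delta$ on $[1+\epsilon,\infty)$. Define
\begin{equation}\label{eq:setgain}
g(m)=\psi\{\rho(m,Y)\}-(1-\alpha+\epsilon-\delta).
\end{equation}
This is a gain of degree $r=jr_0$, where $j=O\{\epsilon^{-1}\log(1/\epsilon)\}$. Assumption~\ref{as:set} implies Assumption~\ref{as:gain}.

Apply Theorem~\ref{thm:main} and use $\psi(u)\le1(u\ge1)+\delta$. With probability at least $1-2\delta$,
\[
\pr[\rho\{\hat m(X),Y\}\ge1\mid\text{training}]\ge1-\alpha+\epsilon-8\delta=1-\alpha+\epsilon/2 .
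\]
By Lemma~\ref{lem:cal}, $\pr(\hat q\ne1)\le2\delta+\epsilon/2\le\epsilon$. When $\hat q=1$ we have $\hat C(X)=C_1\{\hat m(X)\}$. Since $\hat m(X)\in\cA(X)$ almost surely, this set has volume at most $v(X)$.

For the second statement let $\beta=1-\alpha+\epsilon$. Suppose that $|C|\le(1+\zeta)v_\beta(x)$ and $P_x(C)=\beta'>\beta$. A part of $C$ with probability $\beta$ on which the density is highest has volume at most $|C|\beta/\beta'$. Since $0<v_\beta(x)<\infty$, this forces $\beta'\le(1+\zeta)\beta$.

Hence $\Xi=P_X\{\hat C(X)\}-(1-\alpha)$ is at most $\epsilon+\zeta$ when $\hat q=1$, and so $E\,\Xi_+\le2\epsilon+\zeta$. Theorem~\ref{thm:valid} gives $E\,\Xi\ge0$. Therefore $E|\Xi|\le2E\,\Xi_+\le4\epsilon+2\zeta$.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{AHR} J. Abernethy, E. Hazan and A. Rakhlin. Competing in the dark: an efficient algorithm for bandit linear optimization. \emph{COLT}, 2008.
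\bibitem{BKS} B. Barak, P. Kothari and D. Steurer. Quantum entanglement, sum of squares, and the log rank conjecture. \emph{STOC}, 2017.
\bibitem{BBS} Y. Baraud, L. Birg\'e and M. Sart. A new method for estimation and model selection: $\rho$-estimation. \emph{Invent. Math.} 207, 2017.
\bibitem{BB} S. Barone and S. Basu. Refined bounds on the number of connected components of sign conditions on a variety. \emph{Discrete Comput. Geom.} 47, 2012.
\bibitem{BRST} J. Bruna, O. Regev, M. J. Song and Y. Tang. Continuous LWE. \emph{STOC}, 2021.
\bibitem{CVD} A. Candocia, A. Varma and M. Davenport. Provably learning mixtures of linear experts. arXiv:2611.05184, 2026.
\bibitem{CKMY1} S. Chen, F. Koehler, A. Moitra and M. Yau. Classification under misspecification: halfspaces, generalized linear models, and evolvability. \emph{NeurIPS}, 2020.
\bibitem{CKMY2} S. Chen, F. Koehler, A. Moitra and M. Yau. Online and distribution-free robustness: regression and contextual bandits with Huber contamination. arXiv:2010.04157, 2020.
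\bibitem{CLS} S. Chen, J. Li and Z. Song. Learning mixtures of linear regressions in subexponential time via Fourier moments. \emph{STOC}, 2020.
\bibitem{DGT} I. Diakonikolas, T. Gouleakis and C. Tzamos. Distribution-independent PAC learning of halfspaces with Massart noise. \emph{NeurIPS}, 2019.
\bibitem{DK} I. Diakonikolas and D. M. Kane. Small covers for near-zero sets of polynomials and learning latent variable models. \emph{FOCS}, 2020.
\bibitem{DKMR} I. Diakonikolas, D. M. Kane, P. Manurangsi and L. Ren. Cryptographic hardness of learning halfspaces with Massart noise. \emph{NeurIPS}, 2022.
\bibitem{vdD} L. van den Dries. \emph{Tame Topology and O-minimal Structures}. Cambridge University Press, 1998.
\bibitem{GSSV} C. Gao, L. Shan, V. Srinivas and A. Vijayaraghavan. Volume optimality in conformal prediction with structured prediction sets. arXiv:2502.16658, 2025.
\bibitem{GM} A. Ghosh and A. Mazumdar. Agnostic learning of mixed linear regressions with EM and AM algorithms. arXiv:2406.01149, 2024.
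\bibitem{GK} L. Guth and N. H. Katz. On the Erd\H{o}s distinct distances problem in the plane. \emph{Ann. Math.} 181, 2015.
\bibitem{ISS} R. Izbicki, G. Shimizu and R. B. Stern. CD-split and HPD-split: efficient conformal regions in high dimensions. \emph{J. Mach. Learn. Res.} 23, 2022.
\bibitem{JTDM} D. D. Johnson, D. Tarlow, D. Duvenaud and C. J. Maddison. Experts don't cheat: learning what you don't know by predicting pairs. \emph{ICML}, 2024.
\bibitem{KOS} A. Klivans, R. O'Donnell and R. Servedio. Learning intersections and thresholds of halfspaces. \emph{J. Comput. Syst. Sci.} 68, 2004.
\bibitem{LPP} J. B. Lasserre, E. Pauwels and M. Putinar. \emph{The Christoffel--Darboux Kernel for Data Analysis}. Cambridge University Press, 2022.
\bibitem{MLR} Learning mixtures of linear regressions in polynomial time. Preprint, arXiv:2612.50967.
\bibitem{LBW} Y. Lee, R. F. Barber and R. Willett. Distribution-free inference with hierarchical data. arXiv:2306.06342, 2023.
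\bibitem{LL} Y. Li and Y. Liang. Learning mixtures of linear regressions with nearly optimal complexity. \emph{COLT}, 2018.
\bibitem{Ohn} I. Ohn. Coverage and shape of conformal highest-density sets: a minimax theory. arXiv:2611.11909, 2026.
\bibitem{SC} M. Sampson and K.-S. Chan. Flexible conformal highest predictive conditional density sets. arXiv:2406.18052, 2024.
\bibitem{Simon} B. Simon. Weak convergence of CD kernels and applications. \emph{Duke Math. J.} 146, 2009.
\bibitem{SZB} M. J. Song, I. Zadik and J. Bruna. On the cryptographic hardness of learning single periodic neurons. \emph{NeurIPS}, 2021.
\bibitem{Tiegel} S. Tiegel. Hardness of agnostically learning halfspaces from worst-case lattice problems. \emph{COLT}, 2023.
\bibitem{VW} A. W. van der Vaart and J. A. Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.
\bibitem{VGS} V. Vovk, A. Gammerman and G. Shafer. \emph{Algorithmic Learning in a Random World}. Springer, 2005.
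\end{thebibliography}

\end{document}
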